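\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mPL}{\mu_{\mathrm{PL}}}
\newcommand{\mQG}{\mu_{\mathrm{QG}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Statistical Complexity of Soft Bellman Residual Minimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Bellman residual minimization fits a value function to offline data by solving a minimax problem. Kang and Jang proved that, under Polyak--{\L}ojasiewicz conditions, $T$ steps of stochastic gradient descent--ascent on $n$ samples give excess risk $\mathcal O(1/n+1/T)$. Their proof tracks the set of inner maximizers, using a gradient flow, an error bound and a Lipschitz estimate for that set. We give an elementary proof that needs none of these. It uses one quadratic upper bound on the inner optimality gap twice: at the step the algorithm takes, and at a test step, where nonnegativity of the gap bounds the bias of the primal gradient. The algorithm and stepsizes are unchanged, and the constants are no larger. The accompanying stability and generalization bounds follow in a few lines.
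\end{abstract}

\section{Introduction}

Offline reinforcement learning estimates value functions from transitions that were collected in advance. Bellman residual minimization (BRM) does this by minimizing the mean squared violation of the Bellman equation \citep{baird}. A single next state gives a biased estimate of that objective, and removing the bias with an auxiliary function leads to a minimax problem \citep{antos,dai}. For the entropy-regularized, or soft, version, \citet{kyj} identified Polyak--{\L}ojasiewicz (PL) geometry in this problem.

Under such geometry, the main theorem of \citet[Theorem~5]{kj} bounds the excess population risk of stochastic gradient descent--ascent (SGDA) by $\mathcal O(1/n+1/T)$. The difficulty is that SGDA follows $\nabla_wF(w,v)$, whereas the function to be minimized is $\Phi(w)=\max_vF(w,v)$. One needs a quadratic expansion of $\Phi$ and a bound on the \emph{mismatch} $\nabla_wF-\nabla\Phi$. Like \citet{nouiehed} and \citet{yang}, Kang and Jang get both from distances to the set of inner maximizers. They reach this set by a gradient flow of finite length, deduce an error bound, and show that the set moves in a Lipschitz way with $w$.\footnote{Appendix~\ref{app:related} discusses earlier work and the origin of each ingredient. Result numbers in \citet{kj} refer to the NeurIPS 2026 version.} Yet no dual distance appears in the risk bound, which suggests a question:
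\begin{center}
\textit{Can the same guarantee be proved without estimating the distance to the inner maximizers?}
\end{center}

\paragraph{Contributions.} We show that it can. Table~\ref{tab:compare} compares the two arguments.
\begin{enumerate}[leftmargin=2.1em]
\item We obtain the expansion of $\Phi$ and the mismatch bound in one lemma, whose proof uses only smoothness, inner PL, the mean value theorem and completing a square (Lemma~\ref{lem:key}).
\item We deduce the excess-risk theorem, and also the generalization and primal stability theorems of \citet{kj}, with equal or smaller constants. For these results Lemma~\ref{lem:key} takes the place of their Lemmas~6--11.
\end{enumerate}
The Lyapunov recursion and the variance calculation at the population optimum are theirs. We prove both again, so Appendix~\ref{app:proofs} is a complete proof that relies on no cited result.

\paragraph{Technical Sketch.} Freeze one maximizer $y$ of $F(w,\cdot)$. Inner PL traps $\Phi(w+h)$ between $F(w+h,y)$ and $F(w+h,y)+\mathcal O(\|h\|^2)$. This gives a quadratic upper bound on $\Phi$, and hence on the gap $\Gamma=\Phi-F$. The one-step analysis of SGDA needs these two bounds in any case. Our observation is that the second already contains the mismatch bound. The mismatch is one of its linear coefficients, and since $\Gamma\ge0$, these coefficients cannot be large compared with $\sqrt\Gamma$. Inner PL in turn bounds $\sqrt\Gamma$ by the dual gradient.

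\begin{table}[t]
\centering\small
\caption{Ingredients of the excess-risk, generalization and primal stability bounds.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient & \citet{kj} & This paper\\
\midrule
Gradient flow and dual error bound & Lemma 6 & not needed\\
Lipschitz continuity of the maximizer set & Lemma 7(i) & not needed\\
Lipschitz continuity of $\nabla\Phi$ & Lemma 7(iii) & not needed\\
Expansion of $\Phi$ and mismatch bound & Lemmas 7, 8, from the above & Lemma~\ref{lem:key}, directly\\
Matching maximizers of two objectives & Lemmas 3, 9 & not needed\\
Lyapunov recursion & Lemmas 1, 12 & Lemma~\ref{lem:opt}\\
\bottomrule
\end{tabular}
\end{table}

\section{Setup and Backgrounds}

\textbf{Markov Decision Process.} Consider a state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, a reward $r$ and a discount $\beta\in(0,1)$. At temperature $\tau>0$, a function $Q$ has soft value $V_Q(s)=\tau\log\sum_a\exp(Q(s,a)/\tau)$. An observation is a transition $z=(s,a,s')$ with $s'\sim P(\cdot\mid s,a)$.

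\subsection{Bellman Residual Minimization}

Let $Q_w$ and an auxiliary function $\zeta_v$ have unconstrained Euclidean parameters $w$ and $v$. The soft BRM loss is
\[
f(w,v;z)=\bigl(r(s,a)+\beta V_{Q_w}(s')-Q_w(s,a)\bigr)^2-\beta^2\bigl(V_{Q_w}(s')-\zeta_v(s,a)\bigr)^2 .
\]
The population objective is $F(w,v)=\E f(w,v;z)$, and the \emph{primal risk} is $R(w)=\max_vF(w,v)$. With $m_w(s,a)=\E[V_{Q_w}(s')\mid s,a]$, the conditional variances in the two squares cancel and leave
\[
F(w,v)=\E(r+\beta m_w-Q_w)^2-\beta^2\,\E(m_w-\zeta_v)^2 .
\]
The first term is the mean squared Bellman error (MSBE). Hence, if the auxiliary class approximates every $m_w$ with mean squared error at most $\epsilon_{\mathrm{aux}}$, the excess MSBE is at most the excess primal risk plus $\beta^2\epsilon_{\mathrm{aux}}$. From here on, $f$ may be any differentiable loss.

\subsection{Stochastic Gradient Descent--Ascent Algorithm (SGDA)}

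For a dataset $D=(z_1,\dots,z_n)$, put $F_D=\frac1n\sum_if(\cdot,\cdot;z_i)$. At step $t$, SGDA draws a fresh uniform minibatch $I_t$ of size $B$, with or without replacement. Writing $F_{I_t}$ for the minibatch average, it sets
\[
w_{t+1}=w_t-\eta_t\nabla_wF_{I_t}(w_t,v_t),\qquad
v_{t+1}=v_t+\kappa_v\eta_t\nabla_vF_{I_t}(w_t,v_t).
\]
Let $\E_t$ denote expectation given the data and the past. Under $\E_t$, each block of $\nabla F_{I_t}(w_t,v_t)$ is unbiased for the same block of $\nabla F_D(w_t,v_t)$. Let $\sigma_B^2$ bound the variance of each block.

\section{Stability and Generalization for Bellman Residual Minimization}

\paragraph{Notations.} Let $\Phi_D(w)=\max_vF_D(w,v)$, and let $x_D^\star$ minimize $\Phi_D$. An \emph{empirical minimax pair} consists of $x_D^\star$ and a maximizer of $F_D(x_D^\star,\cdot)$. The outer gap, the inner gap and the potential are
\[
A_D(w)=\Phi_D(w)-\Phi_D(x_D^\star),\qquad
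\Gamma_D(w,v)=\Phi_D(w)-F_D(w,v),\qquad
\Psi_D=A_D+\Gamma_D .
\]
All three are nonnegative. For population statements, fix $w^\star\in\arg\min R$ and $v^\star\in\arg\max F(w^\star,\cdot)$.

We work under the conditions of \citet{kj}, with positive constants common to all datasets considered.
\begin{enumerate}[label=(C\arabic*),leftmargin=2.8em,itemsep=1pt]
\item\label{C1} \textbf{Smoothness.} $\nabla F_D$ is $L$-Lipschitz in $(w,v)$.
\item\label{C2} \textbf{Outer PL.} $\|\nabla\Phi_D(w)\|^2\ge2\mPL A_D(w)$.
\item\label{C3} \textbf{Quadratic growth.} $A_D(w)\ge\frac{\mQG}{2}\|w-x_D^\star\|^2$.
\item\label{C4} \textbf{Inner PL.} $\|\nabla_vF_D(w,v)\|^2\ge2\rho\,\Gamma_D(w,v)$.
\item\label{C5} \textbf{Bounded gradients.} For every $z$, both $\|\nabla_wf\|$ and $\|\nabla_vf\|$ are at most $G$ at the iterates, at the empirical minimax pairs used below, and at $(w^\star,v^\star)$. In particular, one can take $\sigma_B^2\le G^2/B$.
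\item\label{C6} \textbf{Attainment.} The maxima and minima above are attained.
\end{enumerate}

\begin{rem}[Local conditions]
As in \citet{kj}, \ref{C1}--\ref{C4} need hold only on a convex region $\Omega$ containing the points that the proof visits. Our proof visits a test step where theirs visits an ascent path. Appendix~\ref{app:domain} lists the points and checks that the theorems hold under either convention.
\end{rem}

We also keep their constants:
\begin{gather*}
\kappa=L/\rho,\qquad \kappa_v=1+\kappa^2,\qquad L_\Phi=L(1+\kappa),\qquad H=L_\Phi+L/2,\qquad c=\tfrac12\min\{\mPL,\rho\},\\
\bar\eta=\min\Bigl\{\frac1{4H},\ \frac1{4H\kappa^2+L\kappa_v^2},\ \frac1c\Bigr\},\qquad
C_{\mathrm{var}}=(H+L\kappa_v^2/2)\,\sigma_B^2 .
\end{gather*}
The stepsizes are $\eta_t=c_1/(c_2+t)$ with $cc_1>1$ and $c_2\ge\max\{1,c_1/\bar\eta\}$. Given a common bound $\Psi_0$ on $\E\Psi_D(w_0,v_0)$, set $d_1=\max\{c_2\Psi_0,\ C_{\mathrm{var}}c_1^2/(cc_1-1)\}$. The only new constant is
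\[
\Lambda=\min\{L_\Phi,\ \rho\kappa_v\}.
\]
These conditions and stepsizes are in force throughout this section.

\begin{lem}[Optimization error]\label{lem:opt}
For every $t\ge0$, $\E\Psi_D(w_t,v_t)\le d_1/(c_2+t)$.
\end{lem}

\subsection{Stability}

Let $D^{(i)}$ be $D$ with its $i$th observation replaced. Run SGDA on both datasets with the same initialization and minibatch indices, and define
\[
\varepsilon_T^w=\frac1n\sum_{i=1}^n\E\|w_T(D)-w_T(D^{(i)})\| .
\]

\begin{thm}[On-average argument stability]\label{thm:stab}
For arbitrarily dependent observations,
\[
\varepsilon_T^w\le2\sqrt{\frac{2d_1}{\mQG(c_2+T)}}+\frac{2G(1+\kappa)}{n\sqrt{\mPL\mQG}} .
\]
\end{thm}

This implies the primal bound in Theorem~2 of \citet{kj}. That theorem has a supplement on the dual iterates under an extra uniqueness assumption. No risk bound depends on the supplement, and we treat it in Appendix~\ref{app:joint}.

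\subsection{Generalization}

Assume now that the observations are independent draws from the population, and that $F$ also satisfies \ref{C1} and \ref{C4}, with attained inner maxima. Put
\[
C_{\mathrm{opt}}=\frac{2\Lambda}{\mQG},\qquad
C_{\mathrm{stat}}=\frac{\Lambda(1+\kappa)^2G^2}{\mPL\mQG},\qquad
C_{\mathrm{gen}}=C_{\mathrm{stat}}+\frac{(1+\kappa)^2G^2}{2\mPL}.
\]

\begin{thm}[Generalization]\label{thm:gen}
\[
\E[R(w_T)-\Phi_D(w_T)]\le\frac{C_{\mathrm{opt}}\,d_1}{c_2+T}+\frac{C_{\mathrm{gen}}}{n}.
\]
\end{thm}

\begin{thm}[Population excess risk]\label{thm:main}
\[
\E[R(w_T)-R(w^\star)]\le\frac{C_{\mathrm{opt}}\,d_1}{c_2+T}+\frac{C_{\mathrm{stat}}}{n}.
\]
\end{thm}

These are Theorems~4 and~5 of \citet{kj}, with $\Lambda\le L_\Phi$ in place of $L_\Phi$. As there, stationary dependent data only multiply $G^2$ by a covariance factor (Appendix~\ref{app:main}).

\section{Illustration}

A quadratic example shows how little the argument loses. For $L\ge\rho$ and scalar $w,v$, let
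\[
F(w,v)=\tfrac\rho2(w^2-v^2)+\sqrt{L^2-\rho^2}\;wv .
\]
The Hessian has eigenvalues $\pm L$, and inner PL holds with constant $\rho$. The function $\Phi=\max_vF$ has curvature $\rho\kappa^2$, against our bound $\Lambda=\rho(\kappa^2+1)$. The squared mismatch equals $(\kappa^2-1)|\nabla_vF|^2$, against the factor $\kappa^2-1/\kappa$ obtained in the proof of Lemma~\ref{lem:key}.

This precision matters. With the usual curvature bound $L_\Phi$ in place of $\Lambda$, the same proof would give the factor $\kappa^2+\kappa-2$. For $\kappa>3$ this exceeds the stepsize ratio $\kappa_v$, and the descent argument would fail. The mean value step in Lemma~\ref{lem:key} is what allows us to leave the algorithm unchanged.

\section{Conclusion and Limitations}

The $\mathcal O(1/n+1/T)$ guarantee for soft BRM follows from a quadratic upper bound on $\Phi$ and the inequality $F\le\Phi$. No information about the shape or the motion of the inner maximizer set is required.

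\paragraph{Limitations and future work.} We do not verify the geometric conditions for any network class. In particular, \ref{C3} still forces a unique primal minimizer. The gradient flow returns in two side results: the bound on dual distances (Appendix~\ref{app:joint}), and the local setting in which $\Omega$ contains the ascent paths but not our test steps (Appendix~\ref{app:domain}). We do not revisit the almost-sure convergence and weak primal--dual statements of \citet{kj}, which their risk bounds do not use.

\appendix
\section{Technical Proofs}\label{app:proofs}

\subsection{Supporting Lemmas}

In the next lemma, $F$ is either an empirical objective or the population objective. We write $\Phi=\max_vF$ and $\Gamma=\Phi-F$.

\begin{lem}[Quadratic bounds and mismatch]\label{lem:key}
Let $F$ satisfy \ref{C1} and \ref{C4}. Fix $(w,v)$ and any maximizer $y$ of $F(w,\cdot)$, and put
\[
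g=\nabla_wF(w,y),\qquad \Delta=\nabla_wF(w,v)-g,\qquad q=\nabla_vF(w,v).
\]
Then $\nabla\Phi(w)=g$ and, for all $h$ and $k$,
\begin{align}
\Phi(w+h)&\le\Phi(w)+\ip gh+\tfrac\Lambda2\|h\|^2,\label{eq:phi}\\
\Gamma(w+h,v+k)&\le\Gamma(w,v)-\ip\Delta h-\ip qk+\tfrac{\Lambda+L}2\|h\|^2+\tfrac L2\|k\|^2,\label{eq:gamma}\\
\|\Delta\|&\le\kappa\|q\|.\label{eq:mismatch}
\end{align}
\end{lem}

\begin{proof}
For $\theta\in[0,1]$ write $\nabla F(w+\theta h,y)=(g+a_\theta,\,b_\theta)$. The curve $(a_\theta,b_\theta)$ starts at $0$ and is $L\|h\|$-Lipschitz. Let $e=F(w+h,y)-F(w,y)-\ip gh$. The definition of $\Phi$ and inner PL at $(w+h,y)$ give
\[
e\ \le\ \Phi(w+h)-\Phi(w)-\ip gh\ \le\ e+\frac{\|b_1\|^2}{2\rho}.
\]
Since $|e|\le\frac L2\|h\|^2$ and $\|b_1\|\le L\|h\|$, this proves $\nabla\Phi(w)=g$, and \eqref{eq:phi} with the constant $L_\Phi$. For the constant $\rho\kappa_v$, the mean value theorem gives $e=\ip{a_\theta}{h}$ for some $\theta$, and
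\[
\|(a_\theta,b_1)\|\le\|(a_\theta,b_\theta)\|+\|b_1-b_\theta\|\le\theta L\|h\|+(1-\theta)L\|h\|=L\|h\|.
\]
Therefore
\[
e+\frac{\|b_1\|^2}{2\rho}\le\frac\rho2\|h\|^2+\frac{\|a_\theta\|^2+\|b_1\|^2}{2\rho}\le\frac{\rho\kappa_v}2\|h\|^2,
\]
which completes \eqref{eq:phi}. To obtain \eqref{eq:gamma}, subtract the smoothness bound
\[
F(w+h,v+k)\ge F(w,v)+\ip{g+\Delta}{h}+\ip qk-\tfrac L2(\|h\|^2+\|k\|^2).
\]

Finally, let $M=\rho(1+\kappa+\kappa^2)\ge\Lambda+L$, and take the test step $(h,k)=(\Delta/M,\,q/L)$ in \eqref{eq:gamma}. The left side is nonnegative and $\Gamma(w,v)\le\|q\|^2/(2\rho)$, so
\[
0\le\frac{\|q\|^2}{2\rho}-\frac{\|\Delta\|^2}{2M}-\frac{\|q\|^2}{2L}.
\]
Thus $\|\Delta\|^2\le(1+\kappa+\kappa^2)(1-1/\kappa)\|q\|^2=(\kappa^2-1/\kappa)\|q\|^2$, which implies \eqref{eq:mismatch}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Apply Lemma~\ref{lem:key} to $F_D$ at $(w_t,v_t)$, with $(h,k)$ the SGDA step. Then $\E_th=-\eta_t(g+\Delta)$ and $\E_tk=\kappa_v\eta_tq$. Adding \eqref{eq:phi} and \eqref{eq:gamma}, and using $\Lambda+L/2\le H$, gives
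\begin{align*}
\E_t\Psi_D(w_{t+1},v_{t+1})\le\Psi_D(w_t,v_t)&-\eta_t\bigl(\|g\|^2-\|\Delta\|^2+\kappa_v\|q\|^2\bigr)\\
&+\eta_t^2\bigl(H\|g+\Delta\|^2+\tfrac12L\kappa_v^2\|q\|^2\bigr)+C_{\mathrm{var}}\eta_t^2 .
\end{align*}
Let $S=\|g\|^2+\|q\|^2$. By \eqref{eq:mismatch}, the first bracket is at least $S$. The second is at most $2H\|g\|^2+(2H\kappa^2+\frac12L\kappa_v^2)\|q\|^2\le S/(2\eta_t)$, because $\eta_t\le\bar\eta$. By \ref{C2} and \ref{C4}, $S/2\ge c\Psi_D(w_t,v_t)$. Hence $u_t=\E\Psi_D(w_t,v_t)$ satisfies
\[
u_{t+1}\le(1-c\eta_t)u_t+C_{\mathrm{var}}\eta_t^2,\qquad 1-c\eta_t\ge0 .
\]
We have $u_0\le d_1/c_2$. If $u_t\le d_1/m$ with $m=c_2+t$, then the choice of $d_1$ gives
\[
u_{t+1}\le\frac{d_1}m-\frac{cc_1d_1-C_{\mathrm{var}}c_1^2}{m^2}\le\frac{d_1}m-\frac{d_1}{m^2}\le\frac{d_1}{m+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Main Result}\label{app:main}

By \ref{C2} and \eqref{eq:mismatch}, the gradient of $F_D$ at any pair $(w,v)$ bounds the outer gap:
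\begin{equation}\label{eq:cert}
A_D(w)\le\frac{\bigl(\|\nabla_wF_D(w,v)\|+\kappa\|\nabla_vF_D(w,v)\|\bigr)^2}{2\mPL}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:key} for the population objective gives $\nabla F(w^\star,v^\star)=(\nabla R(w^\star),0)=0$. Conditions \ref{C1} and \ref{C5} allow differentiation under the expectation. So each block of $\nabla F_D(w^\star,v^\star)$ is an average of $n$ independent centered vectors of norm at most $G$, and has second moment at most $G^2/n$. By \eqref{eq:cert} and Minkowski's inequality,
\begin{equation}\label{eq:stat}
\E A_D(w^\star)\le\frac{(1+\kappa)^2G^2}{2\mPL\,n}.
\end{equation}
Now apply \eqref{eq:phi} to $R$ at $w^\star$, and then \ref{C3} at $w_T$ and at $w^\star$:
\begin{align*}
R(w_T)-R(w^\star)\le\tfrac\Lambda2\|w_T-w^\star\|^2
&\le\Lambda\bigl(\|w_T-x_D^\star\|^2+\|w^\star-x_D^\star\|^2\bigr)\\
&\le C_{\mathrm{opt}}\bigl(A_D(w_T)+A_D(w^\star)\bigr).
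\end{align*}
Take expectations, and use $A_D\le\Psi_D$, Lemma~\ref{lem:opt} and \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We have $R(w^\star)=\E F_D(w^\star,v^\star)\le\E\Phi_D(w^\star)\le\E\Phi_D(w_T)+\E A_D(w^\star)$. Combine this with Theorem~\ref{thm:main} and \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Let $(x',y')$ be an empirical minimax pair for $D^{(i)}$. By Lemma~\ref{lem:key}, $\nabla F_{D^{(i)}}(x',y')=0$, so each block of $\nabla F_D(x',y')$ has norm at most $2G/n$. Then \eqref{eq:cert} gives
\begin{equation}\label{eq:neighbor}
A_D(x')\le\frac{2G^2(1+\kappa)^2}{\mPL\,n^2}.
\end{equation}
Write $w_T'=w_T(D^{(i)})$. The triangle inequality through $x_D^\star$ and $x'$, together with \ref{C3}, yields
\[
\|w_T-w_T'\|\le\sqrt{2/\mQG}\,\Bigl(\sqrt{A_D(w_T)}+\sqrt{A_D(x')}+\sqrt{A_{D^{(i)}}(w_T')}\Bigr).
\]
Bound the middle term by \eqref{eq:neighbor}, and the expectations of the other two by Jensen's inequality and Lemma~\ref{lem:opt}. Then average over $i$.
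\end{proof}

\paragraph{Stationary dependent data.} Independence was used only for the second moment $G^2/n$. Suppose instead that $(z_j)$ is stationary with the population marginal, and let $\xi_j^b=\nabla_bf(w^\star,v^\star;z_j)$ for $b\in\{w,v\}$. Expanding the square gives
\[
\E\Bigl\|\frac1n\sum_{j=1}^n\xi_j^b\Bigr\|^2\le\frac{G^2C_{\mathrm{cov}}}n,\qquad
C_{\mathrm{cov}}=1+\frac2{G^2}\max_{b\in\{w,v\}}\sum_{j\ge1}\bigl|\E\ip{\xi_1^b}{\xi_{1+j}^b}\bigr| .
\]
So Theorems~\ref{thm:gen} and~\ref{thm:main} hold with $G^2C_{\mathrm{cov}}$ in place of $G^2$ in $C_{\mathrm{stat}}$ and $C_{\mathrm{gen}}$.

\section{Further discussions}

Nothing in this appendix is used in Appendix~\ref{app:proofs}. It covers two variants in \citet{kj}, using their arguments.

\subsection{Stability of the dual iterates}\label{app:joint}

Suppose that $F_D(x_D^\star,\cdot)$ has a unique maximizer $v_D^\star$ for each compared dataset. The supplement to Theorem~2 of \citet{kj} states that
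\begin{equation}\label{eq:joint}
\varepsilon_T^w+\frac1n\sum_{i=1}^n\E\|v_T(D)-v_T(D^{(i)})\|\le2C_{\mathrm{dist}}\sqrt{\frac{d_1}{c_2+T}}+\frac{C_{\mathrm{hit}}}n,
\end{equation}
where $C_{\mathrm{dist}}^2=2(1+\kappa)^2/\mQG+2/\rho$ and $C_{\mathrm{hit}}=2G\bigl((1+\kappa)^2/\sqrt{\mPL\mQG}+1/\rho\bigr)$.

This is a statement about dual distances, so we use the standard PL error bound \citep{karimi}: some maximizer $y$ of $F_D(w,\cdot)$ satisfies
\begin{equation}\label{eq:eb}
\|v-y\|\le\sqrt{2\Gamma_D(w,v)/\rho}\le\|\nabla_vF_D(w,v)\|/\rho .
\end{equation}
To see this, run $\dot u=\nabla_vF_D(w,u)$ from $v$. In the local setting this path is assumed to stay in $\Omega$, as in \citet{kj}. By \ref{C4}, $\gamma=\Gamma_D(w,u)$ satisfies $\dot\gamma=-\|\dot u\|^2\le-2\rho\gamma$, and $\|\dot u\|\le-\frac{d}{dt}\sqrt{2\gamma/\rho}$ while $\gamma>0$. So the path has length at most $\sqrt{2\Gamma_D(w,v)/\rho}$, and its limit $y$ is a maximizer.

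Apply \eqref{eq:eb} at $(w,v)$, and again at $(x_D^\star,y)$, where the dual gradient has norm at most $L\|w-x_D^\star\|$. With \ref{C3} this gives
\[
\|w-x_D^\star\|+\|v-v_D^\star\|\le(1+\kappa)\sqrt{2A_D(w)/\mQG}+\sqrt{2\Gamma_D(w,v)/\rho}.
\]
At the SGDA output the right side is at most $C_{\mathrm{dist}}\sqrt{\Psi_D}$ by Cauchy--Schwarz, and the same holds for $D^{(i)}$. At the minimax pair $(x',y')$ of $D^{(i)}$ it is at most $C_{\mathrm{hit}}/n$, by \eqref{eq:neighbor} and $\Gamma_D(x',y')\le(2G/n)^2/(2\rho)$. The triangle inequality, Jensen's inequality and Lemma~\ref{lem:opt} now give \eqref{eq:joint}.

\subsection{The effective domain}\label{app:domain}

Suppose that \ref{C1}--\ref{C4} hold only on a convex region $\Omega$. Inequality \eqref{eq:phi} uses the segment from $(w,y)$ to $(w+h,y)$. Inequality \eqref{eq:gamma} also uses the segment from $(w,v)$ to $(w+h,v+k)$. We invoke both for the SGDA steps. We also invoke \eqref{eq:phi} for small $h$, to identify $\nabla\Phi$, and for the population objective between $w^\star$ and $w_T$. All these segments are also used in Lemmas~3, 7 and~12 of \citet{kj}.

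The only difference concerns \eqref{eq:mismatch}, which we need at the iterates, at $(w^\star,v^\star)$ and at $(x',y')$. At these points our proof asks $\Omega$ to contain the two segments for the test step, while theirs asks it to contain the ascent path. The test step is never longer than that path, because for every maximizer $y$ in the region,
\[
\|(\Delta/M,\,q/L)\|\le\|\nabla F_D(w,v)-\nabla F_D(w,y)\|/L\le\|v-y\| .
\]
It may, however, point in a different direction. If $\Omega$ is only known to contain the ascent paths, take $y$ from \eqref{eq:eb}. Then $\|\Delta\|\le L\|v-y\|\le\kappa\|q\|$, so \eqref{eq:mismatch} still holds and the rest of Appendix~\ref{app:proofs} is unchanged. The theorems therefore hold under either convention.

\section{Related Works}\label{app:related}

\paragraph{Stability and generalization.} The closest work is \citet{kj}. The theorems are theirs, as are the equal weighting of the two gaps, the ratio $\kappa_v$, the one-step computation in Lemma~\ref{lem:opt}, and the use of empirical gradients at a fixed population pair. \citet{charles} derived stability from PL and quadratic growth in minimization problems. Fast rates for minimax learning were obtained by \citet{zhang} under strong convexity and strong concavity, and by \citet{zhu} under primal PL and strong concavity.

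\paragraph{Minimax optimization under PL.} Potentials of the form $A_D+\alpha\Gamma_D$ with harmonic stepsizes appear in \citet{yang}, and \citet{cho} analyze SGDA with PL imposed on the value function. Smoothness of the value function under inner PL is due to \citet{nouiehed}. Their proof rests on the error bound of \citet{karimi}, and the extension by \citet{lu} to local Kurdyka--{\L}ojasiewicz conditions also uses an error bound. \citet{ha} shows that a stepsize ratio of order $\kappa^2$ is necessary for general nonconvex--PL games.

\paragraph{Ingredients of Lemma~\ref{lem:key}.} \citet{rankawat} use the upper bound $\Phi\le F+\|\nabla_vF\|^2/(2\rho)$ to build a computable Lyapunov function. Bounding the gradient of a nonnegative smooth function by minimizing a quadratic majorant is the classical self-bounding argument; see, for example, \citet{srebro}. What we have not seen elsewhere is its application to $\Phi-F$ in both variables as a substitute for the error bound, together with the curvature bound $\rho\kappa_v$ that makes it accurate enough to give \eqref{eq:mismatch}.

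\end{document}
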